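\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tube}{{\sf tube}}
\newcommand{\dd}{{\sf d}}
\newcommand{\Haus}{{\sf Haus}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Phase Transition for Homology Inference under Tubular Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data are uniform on the tube of radius $\sigma$ around a $d$-dimensional submanifold of $\R^D$ with reach at least $\tau$. Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman found the minimax rate for estimating its homology, up to a logarithm, when $\sigma<\tau/24$. They ruled out estimation when $\sigma\ge2\tau$ and left the case of $\sigma$ near $\tau$ open. We show that there is a single critical ratio $\gamma=\gamma(d,D)$. At every fixed ratio $\sigma/\tau<\gamma$, error probability $\epsilon$ is reached with the noiseless sample complexity $\Theta(\tau^{-d}\log(1/(\tau\epsilon)))$. At every ratio above $\gamma$ the model is non-identifiable. For hypersurfaces $\gamma=1$. In every higher codimension $1<\gamma<2$, so the noiseless rate persists when the noise equals the reach, and for some distance beyond. If $D/d$ is large enough, then $\gamma>1.41$.
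\end{abstract}

\section{Introduction}
Consider an unknown $d$-dimensional manifold $M\subset\R^D$, with $1\le d<D$. Its homology $\cH(M)$ records its components, loops and higher-dimensional cavities. We wish to recover $\cH(M)$ from a sample $Y_1,\dots,Y_n$ that is uniform on the set of points within distance $\sigma$ of $M$. The difficulty of this task is measured by the minimax risk and the sample complexity,
\[
R_n=\inf_{\widehat\cH}\sup_{Q\in\mathcal Q}Q^n\bigl(\widehat\cH\ne\cH(M)\bigr),
\qquad n(\epsilon)=\min\{n:R_n\le\epsilon\}.
\]
Here $\mathcal Q$ consists of the sampling distributions arising from manifolds of reach at least $\tau$.

While $\sigma<\tau$, the tube retracts onto $M$. At $\sigma=\tau$ it may touch itself, and its homology can then differ from that of $M$. It is natural to expect inference to break down at this point. We prove that $\sigma=\tau$ is the boundary for hypersurfaces and in no other codimension. We also prove that no fixed ratio other than the critical one has an intermediate rate: the problem is either as easy as the noiseless one or impossible.

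\subsection{Related Work}
The closest result is Theorem 3 of Balakrishnan, Rinaldo, Sheehy, Singh and Wasserman \cite{brssw}, which builds on Niyogi, Smale and Weinberger (NSW) \cite{nsw}. It covers $\sigma<\tau/24$ and $\sigma\ge2\tau$. Remark 1 of \cite{brssw} asks for tight bounds when $\sigma$ is close to $\tau$. The missing logarithm in the noiseless lower bound was supplied in \cite{brsw} by a coupon collector argument, with the remark that it extends to noisy models. Our lower bound on the rate is a finite-sample version of that argument.

Attali et al.\ \cite{attali} give optimal conditions for recovering the homotopy type from a worst-case sample. Aizenbud and Sober \cite{as} estimate $M$ from a uniform sample on a thin tube, and Genovese et al.\ \cite{gpvw} treat perpendicular noise. In all of these works the noise is smaller than the reach. For a fixed ratio $\sigma/\tau<1$, the tube has positive reach and the homotopy type of $M$, so our upper bound in that range is essentially a consequence of known reconstruction theorems. To our knowledge, the results at and beyond $\sigma=\tau$, the sharpness of the transition and its dependence on the codimension are new. Table 1 summarizes them.

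\begin{table}[h]
\centering
\begin{tabular}{l||cc}
 & {\bf Noiseless rate} & {\bf Non-identifiable}\\ \hline
\cite{brssw}, all $d<D$ & $\sigma/\tau<1/24$ (up to a logarithm) & $\sigma/\tau\ge2$\\
Here, $D=d+1$ & $\sigma/\tau<1$ & $\sigma/\tau>1$\\
Here, $D\ge d+2$ & $\sigma/\tau<\gamma$, where $\gamma>1$ & $\sigma/\tau>\gamma$, where $\gamma<2$
\end{tabular}
\caption{Behavior at a fixed ratio $\sigma/\tau$, for small $\tau$.}
\end{table}

{\em Outline.} Section 2 sets up the model and Section 3 records two facts about homology. Section 4 presents the constructions and estimators, and Section 5 states the theorems. Full proofs are in the Appendix.

\section{Statistical Model}
{\bf Notation.} We write $B_r(x)$ for a closed ball, $\dd_A(p)$ for the distance from $p$ to $A$, and $\tube_s(A)=\{\dd_A\le s\}$. Hausdorff distance is denoted by $\Haus$, $k$-dimensional Hausdorff measure by $\vol_k$, and $\vol=\vol_d$. A set is $b$-separated if its distinct points are at least $b$ apart. The orthogonal projections onto the tangent spaces $T_xM$ and $T_xM'$ are $\Pi_x$ and $\Pi'_x$. Positive constants $c,C$ may change from line to line.

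{\bf Manifold Assumptions.} The \emph{reach} of a closed set is the largest $\tau$ such that each point at distance less than $\tau$ from the set has a unique nearest point in it. It is called the condition number in \cite{brssw}. As in that paper, the unknown $M\subset[0,1]^D$ is a smooth compact $d$-manifold without boundary, possibly disconnected, with reach at least $\tau$ and volume at most a fixed constant $V$.

Geometric arguments are made in units where $\tau=1$. Let $\MM$ be the class of all nonempty smooth compact $d$-dimensional submanifolds of $\R^D$ without boundary and with reach at least $1$. There is no restriction on their volume or position.

{\bf The Noise Model.} The observations are independent and uniform on $\tube_\sigma(M)$, and $\sigma,\tau$ are known. The model is \emph{non-identifiable} if two admissible manifolds with different homology have the same tube. In that case $n(\epsilon)=\infty$ for all $\epsilon<1/2$.

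\section{Homology}
The coefficient group is fixed and plays no role. We need only the following two facts.

\begin{lemma}\label{close}
If $M,M'\in\MM$ and $\Haus(M,M')\le1/4$, then $\cH(M)=\cH(M')$.
\end{lemma}
\begin{proof}
Consider $M\subset\tube_{1/4}(M')\subset\tube_{1/2}(M)\subset\tube_{3/4}(M')$. A tube of radius less than $1$ deformation retracts onto its manifold, so any two consecutive inclusions compose to a homotopy equivalence. Hence the middle inclusion is both injective and surjective on homology.
\end{proof}

\begin{lemma}[{\cite[Proposition 7.1]{nsw}}]\label{nswlem}
If $M\in\MM$ and $X$ is a finite set with $\Haus(X,M)<1/10$, then $\bigcup_{x\in X}B_{0.55}(x)$ has the homology of $M$.
\end{lemma}

\section{Techniques}
\subsection{Techniques for lower bounds}\label{lowtech}
Call $M,M'\in\MM$ an \emph{$s$-ambiguous pair} if $\tube_s(M)=\tube_s(M')$ and $\cH(M)\ne\cH(M')$. Such a pair remains ambiguous at every larger radius. Define the \emph{critical ratio}
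\[
\gamma=\gamma(d,D)=\inf\{s>0:\ \text{an $s$-ambiguous pair exists}\}.
\]
We obtain ambiguous pairs by rotating finite sets. Let $k=D-d$, and let $A\subset\R^k$ be finite and $2$-separated, translated so that all first coordinates are at least $1$. Put
\[
M_A=\{(y,w)\in\R^{d+1}\times\R^{k-1}:\ (|y|,w)\in A\}.
\]
This is a union of $|A|$ disjoint $d$-spheres, and $\dd_{M_A}(y,w)=\dd_A(|y|,w)$. If this distance is less than $1$, then $y\ne0$ and the nearest point is unique, so $M_A\in\MM$. Two such sets with different cardinalities and the same $s$-tube therefore give an $s$-ambiguous pair. We use two examples.

{\em Layers.} Let $k=1$ and $A=\{0,2,\dots,2m+2\}$. Let $A'$ consist of $m+1$ equally spaced points with the same endpoints. The tubes agree at $s=1+1/m$.

{\em A cage.} Let $k\ge1$, $R=3.02$ and $s=1.995$. Let $S$ be a maximal $2$-separated subset of the sphere of radius $R$ about $0$, and put $A=S\cup\{0\}$ and $A'=S\cup\{e_1,-e_1\}$. Both sets are $2$-separated. For each unit vector $\omega$, some $a\in S$ has $|R\omega-a|<2$, and then
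\[
|t\omega-a|^2=(t-R)^2+(t/R)|R\omega-a|^2\le(t-R)^2+4t/R .
\]
The right side is convex in $t$, and is below $3.97<s^2$ at $t=1.72$ and $t=2.995$. So $\tube_s(S)$ contains the shell between these radii. Both $\tube_s(\{0\})$ and $\tube_s(\{\pm e_1\})$ lie in $B_{2.995}(0)$, and both contain $B_{1.72}(0)$ because $1.72^2+1<s^2$. Thus $\tube_s(A)=\tube_s(A')$, and
\begin{equation}\label{cage}
\gamma(d,D)\le1.995\quad\text{for all }d<D.
\end{equation}

\subsection{Techniques for upper bounds}
Our general estimator finds a manifold whose tube is close to the sample and reports its homology. The relevant discrepancy between two manifolds is
\begin{equation}\label{Delta}
\Delta_s(M,M')=\Haus\bigl(\tube_s(M),\tube_s(M')\bigr)
=\sup_p\bigl|\max(\dd_M(p),s)-\max(\dd_{M'}(p),s)\bigr|,
\end{equation}
which is nonincreasing in $s$. The next lemma says that a tube determines the points of $M$ that are nearest to some point outside it.

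\begin{lemma}\label{visible}
Let $M,M'\in\MM$ have the same $s$-tube. If $x\in M$, $\dd_M(p)>s$ and $l=|p-x|$, then
\[
\dd_{M'}(x)^2\le \frac{s\,(l^2-\dd_M(p)^2)}{l-s}.
\]
In particular, $x\in M'$ if $x$ is a nearest point to $p$.
\end{lemma}
\begin{proof}
Take $x=0$. Some $x'\in M'$ lies within $s$ of $(s/l)p$, which means $|x'|^2\le2(s/l)\,p\cdot x'$. Also $|p-x'|\ge\dd_{M'}(p)=\dd_M(p)$, which means $2p\cdot x'\le|x'|^2+l^2-\dd_M(p)^2$. Combine the two inequalities.
\end{proof}

Call $x\in M$ \emph{exposed} if it is a nearest point to some $p$ with $\dd_M(p)>1$. When exposed points are plentiful, they can be located by pushing the outermost observations inward, as in Algorithm 1. A similar inward shift is used for denoising below the reach in \cite{acc}.

\begin{algorithm}[h]
\caption{{\sf PUSH}}
\begin{itemize}
\item IN: sample $S$, noise level $\sigma$, offset $h$, mesh $\delta$.
\end{itemize}
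\begin{enumerate}
\item Take a cubic grid $G$ such that every point of $\R^D$ is within $\delta$ of $G$.
\item For each $p\in G$ with $h/2\le\dd_S(p)\le2h$, find a nearest observation $Y$ and form the point $Y+\sigma(Y-p)/|Y-p|$.
\end{enumerate}
\begin{itemize}
\item OUT: all points formed in step 2.
\end{itemize}
\end{algorithm}

\section{Minimax Rates}
\subsection{The Phase Transition}
\begin{theorem}\label{main}
Let $1\le d<D$ and $s>0$. There are constants $\tau_0,c,C>0$, depending only on $d,D,V,s$, such that the following hold for $\tau\le\tau_0$.
\begin{enumerate}
\item If $s>\gamma$ and $\sigma\ge s\tau$, the model is non-identifiable.
\item If $s<\gamma$ and $0<\sigma\le s\tau$, then for every $n\ge1$,
\[
\tfrac14\min\bigl\{1,\ c\tau^{-d}e^{-Cn\tau^d}\bigr\}\ \le\ R_n\ \le\ C\tau^{-d}e^{-cn\tau^d}.
\]
Consequently $n(\epsilon)\asymp\tau^{-d}\log(1/(\tau\epsilon))$, uniformly in $\tau$, $\sigma$ and $\epsilon<1/4$.
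\end{enumerate}
\end{theorem}

\subsubsection*{Lower Bound: Proof Sketch}
Part 1 follows by shrinking an ambiguous pair. For part 2 we test a family of about $\tau^{-d}$ spheres against the same family with one sphere missing. See Appendix \ref{app:main}.

\subsubsection*{Upper Bound: Proof Sketch}
The definition of $\gamma$ concerns tubes that are exactly equal, whereas a sample determines the tube only approximately. We need a tolerance that stays fixed as the rescaled volume $V\tau^{-d}$ grows, and compactness does not provide one. Instead we turn approximate equality into exact equality at a slightly larger radius.

\begin{lemma}[{\bf Gluing lemma}]\label{glue}
Let $0<s<\rho<2$ and $0<\theta<1$. There is $\delta>0$, depending only on $D,s,\rho,\theta$, with the following property. If $M,M'\in\MM$ and $\Delta_s(M,M')\le\delta$, then there is a smooth submanifold $M''$, diffeomorphic to $M'$ and of reach at least $1-\theta$, with $\tube_\rho(M'')=\tube_\rho(M)$.
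\end{lemma}

To build $M''$, we move $M'$ onto $M$ wherever the two agree to first order. A logarithmic cutoff makes the cost in curvature arbitrarily small. Modifications with small loss of reach are used for a different purpose, smoothing, in \cite{dlw}.

\subsection{Hypersurfaces}
\begin{theorem}\label{hyper}
Let $D=d+1$. Then $\gamma=1$. More precisely:
\begin{enumerate}
\item For small $\tau$, the model is non-identifiable once $\sigma\ge(1+C\tau^{d/(d+1)})\tau$, where $C$ depends only on $d$ and $V$.
\item For $\sigma\le\tau$, including $\sigma=\tau$, the tube determines $M$.
\end{enumerate}
\end{theorem}

\subsubsection*{Lower Bound: Proof Sketch}
Use as many layers from Section \ref{lowtech} as the volume bound allows.

\subsubsection*{Upper Bound: Proof Sketch}
At $\sigma=\tau$, a sheet on which two candidate manifolds disagree must be shielded by a parallel sheet on which they also disagree. This cannot continue indefinitely in a compact manifold. See Appendix \ref{app:hyper}.

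\subsection{Higher Codimension}
\begin{theorem}\label{codim}
Let $D\ge d+2$.
\begin{enumerate}
\item We have $1<\gamma\le1.995$. In particular, $n(\epsilon)\asymp\tau^{-d}\log(1/(\tau\epsilon))$ holds uniformly for $\sigma/\tau$ in a neighborhood of $1$.
\item There is $\gamma_0\in(1,\gamma]$ such that, for $s<\gamma_0$, the upper bound of Theorem \ref{main} is attained by the union of balls of radius $0.55\tau$ around the output of {\sf PUSH}, with $h$ and $\delta$ suitable constant multiples of $\tau$.
\item For each $s<\sqrt2$ there is $C_s$ such that $\gamma(d,D)\ge s$ whenever $D\ge C_sd$.
\end{enumerate}
\end{theorem}

\subsubsection*{Lower Bound: Proof Sketch}
The cage of Section \ref{lowtech} gives non-identifiability at the ratio $1.995$.

\subsubsection*{Upper Bound: Proof Sketch}
The unit tubes of parallel hyperplanes can fill space, leaving no point exposed. In higher codimension this is impossible even locally.

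\begin{lemma}[{\bf Exposure lemma}]\label{expose}
Let $M$ be a $C^{1,1}$ submanifold without boundary, closed in $\R^D$, with codimension at least two and reach at least $1$. Then the exposed points are dense in $M$.
\end{lemma}

If an open set were hidden, a family of normal lines of positive measure would have two focal points a fixed distance apart. In codimension at least two the normal spheres are connected, and analyticity along them allows us to reflect such focal points about one another. Two reflections generate infinitely many focal points on one line, which is impossible. This mechanism is modeled on the reflection groups of isoparametric geometry \cite{terng}. A compactness argument then gives a margin beyond radius $1$. Part 3 has a separate proof, based on concentration on the sphere. See Appendix \ref{app:codim}.

\section{Conclusion}
The rate under tubular noise is now determined at every fixed ratio $\sigma/\tau$ other than $\gamma$. In codimension at least two, this fully answers the question of \cite{brssw} about $\sigma$ close to $\tau$.

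Two problems are not settled here. We do not know the value of $\gamma$ in codimension at least two, and our general lower bound on $\gamma-1$ is not explicit. We also do not know the sample complexity at $\sigma=\gamma\tau$, or how the constants behave as this point is approached. For hypersurfaces at $\sigma=\tau$ we have proved identifiability only.

\appendix
\section{Appendix}
\subsection{Key technical results from earlier work}
\begin{enumerate}
\item[(R1)] \cite[Theorems 4.8 and 4.18]{federer}. A $C^1$ submanifold $M$ without boundary, closed in $\R^D$, has reach at least $r$ if and only if $|(I-\Pi_x)(y-x)|\le|y-x|^2/(2r)$ for all $x,y\in M$. If the reach is at least $1$, the nearest point map $\pi$ is locally Lipschitz on $\{\dd_M<1\}$, and $\dd_M(x+w)=|w|$ for every normal vector $w$ at $x$ with $|w|\le1$.

\item[(R2)] \cite{nsw,blw}. On $M\in\MM$, unit-speed geodesics have acceleration at most $1$. Points with $|x-y|<2$ are joined by a geodesic of length at most $2\arcsin(|x-y|/2)$. Also $\|\Pi_x-\Pi_y\|\le C|x-y|$.

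\item[(R3)] See \cite[Lemma 3.4]{filn}. There are constants $b_0,C$ such that every $x\in M\in\MM$ has a chart $g(\xi)=x+\xi+u(\xi)$, defined for $\xi\in T_xM$ with $|\xi|\le b_0$, whose image lies in $M$ and contains $M\cap B_{b_0}(x)$. Here $u$ takes normal values, $u(0)=0$, $\nabla u(0)=0$ and $\|\nabla^2u\|\le C$. It follows that for $t\le2$ we have $\vol(M\cap B_t(y))\le Ct^d$ for all $y$, and $\vol(M\cap B_t(y))\ge ct^d$ for $y\in M$, with constants depending on $D$.

\item[(R4)] \cite[Remark 4.2 and Theorem 4.12]{ms}. For a closed set $\Sigma\subset\R^D$ and $z\in\Sigma$, the set $\Dis(\Sigma,z)=\{v:\dd_\Sigma(z+v)=|v|\}$ is convex. For $0\le k\le D$, the set $\{z:\dim\Dis(\Sigma,z)\ge D-k\}$ is Borel and countably $k$-rectifiable. Up to a $\vol_k$-null set, it is covered by countably many $k$-dimensional $C^2$ submanifolds.
\end{enumerate}
We also use Lemmas \ref{retract}--\ref{reflect}, which are proved independently in Appendix \ref{app:extra}.

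\subsection{Proofs for the phase transition}\label{app:main}
\subsubsection{Lower bound}
If $s>\gamma$, fix an $s$-ambiguous pair and scale it by $\tau$. For small $\tau$, a translate of the pair meets the constraints on position and volume. This proves part 1.

For part 2, note that $\sigma\le2\tau$ by \eqref{cage}. Following \cite{brsw}, place $m=\lfloor c\tau^{-d}\rfloor\ge2$ round $d$-spheres of radius $\tau$ in the cube, with $7\tau$-separated centers. For small $c$ their union is admissible, and their tubes are disjoint and congruent. Let $Q_0$ be the resulting distribution. Deleting sphere $i$ changes the homology and gives a distribution $Q_i$.

Let $U$ count the tubes containing no observation, and put $\mu=\mathbb E_0U=m(1-1/m)^n$. The likelihood ratio of $m^{-1}\sum_{i\ge1}Q_i^n$ to $Q_0^n$ is $U/\mu$. An estimator yields a test between these two distributions, so
\[
2R_n\ge\mathbb E_0\min(1,U/\mu).
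\]
Since $(1-2/m)^n\le(1-1/m)^{2n}$, we have $\mathrm{Var}_0\,U\le\mu$. If $\mu\ge1$, the right side equals $1-\frac12\mathbb E_0|U/\mu-1|\ge\frac12$. If $\mu<1$, it equals $Q_0^n(U\ge1)\ge\mu^2/(\mu^2+\mu)\ge\mu/2$. Finally, $\mu\ge me^{-2n/m}$. \qed

\subsubsection{Upper bound}
We first show that the sample $S$ fills the tube.

\begin{lemma}\label{fill}
Let $M\in\MM$, $\vol(M)\le W$, $0<\sigma\le2$ and $0<\delta\le1$. Then $\Haus(S,\tube_\sigma(M))\le\delta$ with probability at least $1-CWe^{-cn/W}$, where $c,C$ depend only on $D,\delta$.
\end{lemma}
\begin{proof}
For compact $A\subset M$, Fubini's theorem gives $\int\vol(A\cap B_r(y))\,dy=\vol_D(B_r(0))\vol(A)$. Use this with $A=M$ and $r=2\sigma$, and then with general $A$ and $r=\sigma$. By (R3),
\[
\vol_D(\tube_\sigma(M))\le CW\sigma^{D-d},\qquad \vol_D(\tube_\sigma(A))\ge c\sigma^{D-d}\vol(A).
\]
Let $x\in M$, $z\in B_\sigma(x)$ and $t=\delta/4$. If $\sigma\le t/4$, then $B_t(z)$ contains $\tube_\sigma(M\cap B_{t/2}(x))$. Otherwise $B_t(z)\cap B_\sigma(x)$ contains a ball of radius $t/4$. In both cases $Q(B_t(z))\ge c/W$. Hence a maximal $2t$-separated subset of the tube has at most $CW$ points. The sample misses the $t$-ball around each of them with probability at most $e^{-cn/W}$, and a union bound finishes the proof.
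\end{proof}

Rescale so that $\tau=1$; the volume bound becomes $W=V\tau^{-d}$ in terms of the original $\tau$. Choose $\rho>s$ and $\theta>0$ with $\rho/(1-\theta)<\gamma$, and take $\delta\le1$ from Lemma \ref{glue}. We claim that for $M,M'\in\MM$ and $\sigma\le s$,
\begin{equation}\label{stable}
\Delta_\sigma(M,M')\le\delta\quad\Longrightarrow\quad\cH(M)=\cH(M').
\end{equation}
Indeed $\Delta_s\le\Delta_\sigma$, so Lemma \ref{glue} provides $M''$. After dilation by $1/(1-\theta)$, both $M$ and $M''$ belong to $\MM$, and their tubes agree at a radius below $\gamma$. Hence $\cH(M)=\cH(M'')=\cH(M')$.

The estimator reports the homology of any $\widehat M\in\MM$ with $\Haus(S,\tube_\sigma(\widehat M))<\delta/2$, and a default value if there is none. By \eqref{stable} the choice of $\widehat M$ is immaterial. The condition is open in the sample, so the estimator is measurable. Lemma \ref{fill}, applied with $\delta/3$, shows that the true manifold qualifies with probability at least $1-CWe^{-cn/W}$. This proves Theorem \ref{main}, given Lemma \ref{glue}. \qed

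\subsubsection{Proof of the gluing lemma}
Put $r=(s+\rho)/2$ and assume $\Delta_s(M,M')\le\delta$ with $\delta$ small. Constants in $O(\cdot)$ depend only on $D,s,\rho$. We first show that the manifolds agree to first order wherever they can influence the boundary of the $\rho$-tube.

\begin{lemma}\label{match}
There is $K=K(D,s,\rho)$ such that the following holds for small $\delta$. If $x\in M$, $r\le\dd_M(p)\le3$ and $|p-x|\le\dd_M(p)+2\delta$, then some $x'\in M'$ satisfies
\begin{equation}\label{matched}
|x-x'|\le K\delta,\qquad\|\Pi_x-\Pi'_{x'}\|\le K\sqrt\delta .
\end{equation}
The same holds with $M$ and $M'$ exchanged.
\end{lemma}
\begin{proof}
Take $x=0$ and let
\[
H(w)=\max_{y\in M}\bigl(w\cdot y-\tfrac12|y|^2\bigr)=\tfrac12\bigl(|w|^2-\dd_M(w)^2\bigr).
\]
Define $H'$ in the same way from $M'$. The function $H$ is convex and nonnegative, and $H(p)=O(\delta)$. By (R1), $H(\nu)=0$ for every normal vector $\nu$ at $x$ with $|\nu|\le1$.

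Set $a=(r-s)/6$ and $w_\nu=(1-a)p+a\nu$. Then $H(w_\nu)=O(\delta)$ and $|w_\nu|\ge(r+s)/2$, so $\dd_M(w_\nu)>s+\delta$. By \eqref{Delta}, both $|H'(w_\nu)|$ and $|H'(p)|$ are $O(\delta)$.

Let $y\in M'$ be nearest to $w_0$, and put $\ell(w)=w\cdot y-\frac12|y|^2$. Then $\ell\le H'$, with equality at $w_0$. Therefore
\[
a\,\nu\cdot y=\ell(w_\nu)-\ell(w_0)\le O(\delta),\qquad
\tfrac a2|y|^2=(1-a)\ell(p)-\ell(w_0)\le O(\delta).
\]
Thus $|(I-\Pi_x)y|=O(\delta)$ and $|y|=O(\sqrt\delta)$. It also follows that $y$ attains the maximum defining $H'(w_\nu)$ up to $O(\delta)$.

Compare $y$ with the points at times $\pm\sqrt\delta$ on the geodesic of $M'$ through $y$ with unit velocity $v$. By (R2) and Taylor's formula, $(w_\nu-y)\cdot v=O(\sqrt\delta)$. Subtracting the case $\nu=0$ gives $\nu\cdot v=O(\sqrt\delta)$. The tangent spaces have equal dimension, so $\|\Pi_x-\Pi'_y\|=O(\sqrt\delta)$, and hence $|(I-\Pi'_y)y|=O(\delta)$. Follow the geodesic from $y$ with velocity $-\Pi'_yy$ for unit time. Its endpoint $x'$ satisfies \eqref{matched}, again by (R2).
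\end{proof}

Call $(x,x')\in M\times M'$ \emph{matched} if \eqref{matched} holds. Let $E$ be the set of $x'$ occurring in a matched pair; it is compact, and nonempty by Lemma \ref{match}. Fix a large integer $J$. Constants in $O(\cdot)$ will not depend on $J$. The symbol $o(1)$ refers to $\delta\to0$ with $J$ fixed, uniformly in $M,M'$.

\medskip\noindent{\bf Step 1: the construction.}
Let $t_j=4^j\sqrt\delta$. Let $\chi_j$ be the indicator of $\{\dd_E\le2t_j\}$ convolved with a standard mollifier of radius $t_j$, and put $\chi=J^{-1}\sum_{j=0}^{J-1}\chi_j$. Then $0\le\chi\le1$, $\chi=1$ on $\{\dd_E\le\sqrt\delta\}$, and $\chi$ is supported in $\{\dd_E<t_J\}$. The derivatives of the $\chi_j$ are supported in the disjoint shells $\{t_j\le\dd_E\le3t_j\}$. Writing $t=\max(\dd_E(y),\sqrt\delta)$, we obtain
\begin{equation}\label{chi}
|\nabla\chi(y)|=O\bigl(1/(Jt)\bigr),\qquad\|\nabla^2\chi(y)\|=O\bigl(1/(Jt^2)\bigr).
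\end{equation}
Let $q$ be the retraction onto $M$ from Lemma \ref{retract}, and set $f(y)=q(y)-y$. Suppose $y\in M'$ and $\dd_E(y)<t_J$. Choose a matched pair with $|y-x'|\le t$. By (R1), (R2) and \eqref{matched},
\[
|y-x|=O(t),\qquad|(I-\Pi_x)(y-x)|=O(t^2),\qquad\|\Pi'_y-\Pi_x\|=O(t).
\]
Since $f$ vanishes on $M$, we have $f(x)=0$ and $\nabla f(x)\Pi_x=0$. Taylor's formula gives
\begin{equation}\label{f}
|f(y)|=O(t^2),\qquad\|\nabla f(y)\Pi'_y\|=O(t).
\end{equation}
Define $F(y)=y+\chi(y)f(y)$ on $M'$, with $F(y)=y$ off the support of $\chi$. By \eqref{chi} and \eqref{f}, $F-\mathrm{id}$ and its tangential derivative are $o(1)$. So $F-\mathrm{id}$ is $o(1)$-Lipschitz for the Euclidean distance: use (R2) for points at most $1$ apart and the uniform bound for the others. Hence $F$ is a smooth embedding. Let $M''=F(M')$.

\medskip\noindent{\bf Step 2: the reach.}
Along a unit-speed geodesic $c$ of $M'$, \eqref{chi} and \eqref{f} give
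\[
(F\circ c)''=(1-\chi)c''+\chi\,(q\circ c)''+O(1/J).
\]
On the support of $\chi$, the curve $q\circ c$ lies in $M$ and has speed $1+o(1)$ and acceleration $O(1)$. By (R2), the component of its acceleration normal to $M$ is at most $1+o(1)$. The tangent spaces of $M'$, $M$ and $M''$ at $c$, $q(c)$ and $F(c)$ differ by $o(1)$. Thus $(F\circ c)''=O(1)$ everywhere, and its component normal to $M''$ is at most $1+O(1/J)+o(1)$.

If $x,y\in M'$ and $|x-y|\le1/J$, apply Taylor's formula along the geodesic joining them. Its length is $(1+O(1/J))|x-y|$, and the tangent spaces of $M''$ vary by $O(1/J)+o(1)$ along its image. We get
\[
\mathrm{dist}\bigl(F(y)-F(x),\,T_{F(x)}M''\bigr)\le\tfrac12\bigl(1+O(1/J)+o(1)\bigr)|F(y)-F(x)|^2 .
\]
If $|x-y|>1/J$, the left side is at most $\frac12|x-y|^2+o(1)|x-y|$ by (R1), so the same inequality holds. Choosing $J$ large and then $\delta$ small, (R1) shows that $M''$ has reach at least $1-\theta$.

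\medskip\noindent{\bf Step 3: if $(x,x')$ is matched, then $x\in M''$.}
Let $B$ be the open ball of radius $\sqrt\delta/2$ about $F(x')=q(x')$. If $F(y)\in B$, then $|y-x'|<\sqrt\delta$, so $F(y)=q(y)\in M$. Thus $M''\cap B\subset M\cap B$. This subset is relatively closed, and it is relatively open because the dimensions agree. By (R2), $x$ is joined to $q(x')$ by a path in $M$ of length $O(\delta)$, which stays in $B$. Hence $x\in M''$.

\medskip\noindent{\bf Step 4: the tubes agree.}
Suppose $\dd_M(p)\le\rho$. If $\dd_M(p)<r$, then $\dd_{M''}(p)\le r+o(1)\le\rho$. Otherwise a nearest point of $M$ to $p$ lies in $M''$, by Lemma \ref{match} and Step 3. So $\tube_\rho(M)\subset\tube_\rho(M'')$.

Conversely, suppose $|p-F(y)|\le\rho<\dd_M(p)$ for some $y\in M'$. Then $\dd_{M'}(p)\ge\rho-\delta$, and both $\dd_M(p)$ and $\dd_{M'}(p)$ lie in $[r,3]$. If $\chi(y)=0$, then $|p-y|\le\rho$. If $\chi=\chi(y)>0$, use
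\[
(1-\chi)|p-y|^2+\chi|p-q(y)|^2=|p-F(y)|^2+\chi(1-\chi)|f(y)|^2
\]
and $|f(y)|=O(16^J\delta)$ to see that $y$ or $q(y)$ is within $\rho+\delta$ of $p$.

If $|p-y|\le\rho+\delta$, Lemma \ref{match} gives $y\in E$. In the remaining case it shows that $q(y)$ is matched, so $\dd_E(y)=O(16^J\delta)\le\sqrt\delta$. Either way $\chi(y)=1$. Then $F(y)\in M$, contradicting $\dd_M(p)>\rho$. \qed

\subsection{Proofs for hypersurfaces}\label{app:hyper}
{\bf Lower bound.} The layers of Section \ref{lowtech} are $(1+1/m)$-ambiguous, so $\gamma\le1$. After scaling by $\tau$ they have volume $O(m^{d+1}\tau^d)$ and diameter $O(m\tau)$. Taking $m=\lfloor c\tau^{-d/(d+1)}\rfloor$ proves part 1 of Theorem \ref{hyper}.

\medskip\noindent{\bf Upper bound.} Tubes that agree at a smaller radius also agree at radius $1$. So let $M,M'\in\MM$ have the same unit tube. We show that $M\subset M'$; by symmetry this proves part 2, and hence $\gamma=1$.

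Suppose not. Take a nonempty open set $W\subset M\setminus M'$ with a smooth unit normal $\nu$, and put $\phi_t(x)=x+t\nu(x)$. Fix an integer $N$ with $2N>\mathrm{diam}(M)$. Shrink $W$ so that $\phi_t$ has constant rank for every odd integer $t$ with $|t|<2N$.

At most one of these maps has rank less than $d$. Otherwise, by the constant rank theorem, two of them, $\phi_t$ and $\phi_{t'}$ with $t<t'$, would locally be submersions onto submanifolds of codimension at least two. The vector $\nu(x)$ is normal to both. The pairs $(\phi_t(x),\nu(x))$ form a set of positive $\vol_{D-1}$ measure, since $x$ is a Lipschitz function of the pair. This contradicts Lemma \ref{reflect}. After reversing $\nu$ if necessary, $\phi_1,\phi_3,\dots,\phi_{2N-1}$ are therefore immersions.

We construct nonempty open sets $W=W_0\supset\dots\supset W_N$ such that $\phi_{2j}$ is a local diffeomorphism from $W_j$ into $M\setminus M'$. Suppose $W_j$ is given, with $j<N$. Let $x\in W_j$, $\nu=\nu(x)$ and $z=\phi_{2j+1}(x)$, and use the notation of Lemma \ref{contact}.

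First, $K_z\subset\{\nu,-\nu\}$. Otherwise Lemma \ref{contact}(b) gives an arc in $K_z$ starting at $-\nu$. This yields a regular curve from $x$ along which $\phi_{2j+1}$ is constant, although $\phi_{2j+1}$ is an immersion. Next, $K_z\ne\{-\nu\}$. Otherwise $\phi_{2j}(x)$ is a limit of exposed points by Lemma \ref{contact}(c), and so lies in $M'$ by Lemma \ref{visible}. Hence $\phi_{2j+2}(x)\in M$, with normal $\nu(x)$. Moving back along the normal of $M$ gives a smooth local left inverse, so $\phi_{2j+2}:W_j\to M$ is a local diffeomorphism.

Suppose its image were contained in $M'$. The arc argument, applied to $M'$, would show that the only possible nearest points of $M'$ to $z$ are $z\pm\nu$. Since $z-\nu\notin M'$, Lemma \ref{contact}(c) would give $\dd_{M'}(z-t\nu)>1$ for small $t>0$. But $\dd_M(z-t\nu)\le1$, and the tubes agree. So $W_{j+1}=W_j\cap\phi_{2j+2}^{-1}(M\setminus M')$ is nonempty.

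Finally, for $x\in W_N$ the points $x$ and $\phi_{2N}(x)$ of $M$ are $2N$ apart, a contradiction. \qed

\subsection{Proofs for higher codimension}\label{app:codim}
\subsubsection{Proof of the exposure lemma}
Suppose that a nonempty relatively open set $U\subset M$ contains no exposed point. With the notation of Lemma \ref{contact}, put
\[
\Omega=\{y:0<\dd_M(y)<1,\ \pi(y)\in U\},\qquad Z=z(\Omega).
\]
The set $\Omega$ is open and $z(\cdot)$ is continuous, so $Z$ is a countable union of compact sets. Let $m\ge1$ be the minimum of $\dim\mathrm{span}\,K_z$ over $Z$, and let $Z_m$ be the set where it is attained. By Lemma \ref{contact}(b), $K_z$ contains a nonempty open subset of the unit sphere of its span. Since $z+K_z\subset M$, this forces $m<D$.

We claim that $\vol_{D-m}(Z_m)>0$. Take $z_0=z(y_0)\in Z_m$ with $y_0\in\Omega$, and let $A=\mathrm{span}\,K_{z_0}$. Any $y$ with $z(y)=z_0$ lies in $z_0+A$. So for small nonzero $b\in A^\perp$, the point $z=z(y_0+b)$ differs from $z_0$. Lemma \ref{contact}(a) gives
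\[
|y_0+b-z|<|y_0+b-z_0|,\qquad|y_0-z_0|\le|y_0-z|.
\]
Squaring and adding yields $b\cdot(z-z_0)>0$. Apply this on a small sphere in $A^\perp$. By Brouwer's theorem, the projection of $Z-z_0$ onto $A^\perp$ contains a neighborhood of $0$, so $\vol_{D-m}(Z)>0$. By (R4), $Z\setminus Z_m$ is Borel and countably $(D-m-1)$-rectifiable. The claim follows.

{\em Case $m=1$.} Write $z\in Z_1$ as $x+\nu$, with $x\in U$ and $\nu$ a unit normal. Lemma \ref{contact}(c) excludes $K_z=\{-\nu\}$, so $K_z=\{\pm\nu\}$. Thus $x+2\nu\in M$, and $\nu$ is normal to $M$ there. By Lemma \ref{reflect} with $L_0=L_1=M$, such pairs $(x,\nu)$ form a $\vol_{D-1}$-null set. Its Lipschitz image under $(x,\nu)\mapsto x+\nu$ contains $Z_1$, which contradicts the claim.

{\em Case $m\ge2$.} By (R4), some $C^2$ submanifold $L$ of codimension $m$ meets $Z_m$ in positive measure. Let $z\in L\cap Z_m$ be a density point of this set in $L$. For $u\in K_z$, the open unit ball about $z+u$ misses $Z_m$. Hence $u\cdot v\le0$ for all $v\in T_zL$, that is, $u$ is normal to $L$. So $K_z$ contains a nonempty open subset of the unit normal sphere of $L$ at $z$. Each $u\in K_z$ is also normal to $M$ at $z+u$. By Fubini's theorem these pairs $(z,u)$ have positive measure in the unit normal bundle of $L$. This contradicts Lemma \ref{reflect} with $L_0=L$ and $L_1=M$. \qed

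\subsubsection{Proof of Theorem \ref{codim}}
{\bf Part 1.} We claim that some $\gamma_0=\gamma_0(d,D)>1$ has the following property.
\begin{quote}
$(*)$ Every point of every $M\in\MM$ is within $1/20$ of a point $x_0\in M$ that has a unit normal $\nu$ with $\dd_M(x_0+\gamma_0\nu)=\gamma_0$.
\end{quote}
Otherwise there are $M_j\in\MM$, containing $0$, for which this fails at $0$ with the value $1+1/j$. Along a subsequence, $\dd_{M_j}\to\dd_M$ locally uniformly for a closed set $M\ni0$. If $x_j\in M_j$ tends to $x\in M$, a subsequence of the charts (R3) at $x_j$ converges in $C^1$ to a $C^{1,1}$ chart of $M$ at $x$. The inequality in (R1) passes to the limit. So $M$ satisfies the hypotheses of Lemma \ref{expose}.

Hence some $x\in M$ with $|x|<1/40$ is nearest to a point $p$ with $\dd_M(p)>1$. Moving $p$ slightly toward $x$ makes $x$ its only nearest point. The nearest points of $M_j$ to $p$ then converge to $x$, and $\dd_{M_j}(p)>1+1/j$ for large $j$. This contradicts the choice of $M_j$ and proves $(*)$.

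Now let $M,M'\in\MM$ have the same $s$-tube, with $s<\gamma_0$. By Lemma \ref{visible}, the points $x_0$ of either manifold belong to the other. So $\Haus(M,M')\le1/20$, and Lemma \ref{close} gives $\cH(M)=\cH(M')$. Thus $\gamma\ge\gamma_0>1$. The other inequality is \eqref{cage}.

\medskip\noindent{\bf Part 2.} Take $\tau=1$, $\sigma\le s<\gamma_0$, $h=(\gamma_0-s)/2$ and $\delta$ small. Constants may depend on $h$. Work on the event of Lemma \ref{fill}.

Let $p$ be a grid point used by {\sf PUSH} and $Y$ its nearest observation. Write $Y-p=bu$ with $|u|=1$ and $b\in[h/2,2h]$. Choose $x\in M$ such that $v=x-Y$ has $|v|\le\sigma$. Since the sample is $\delta$-dense in the tube,
\[
|bu+v|\ge\dd_M(p)\ge b+\sigma-\delta .
\]
Squaring gives $u\cdot v\ge\sigma-O(\delta)$, so $|v-\sigma u|^2=O(\delta)$. The output point $Y+\sigma u$ is therefore within $O(\sqrt\delta)$ of $x\in M$.

Conversely, take $x_0,\nu$ as in $(*)$, and translate so that $x_0=0$. A grid point $p$ within $\delta$ of $(\sigma+h)\nu$ has $|\dd_S(p)-h|\le2\delta$, so it is used. The corresponding $x$ satisfies $|x-(\sigma+h)\nu|\le\sigma+h+3\delta$ and $|x-\gamma_0\nu|\ge\gamma_0$. That is,
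\[
|x|^2\le2(\sigma+h)\,x\cdot\nu+O(\delta),\qquad2\gamma_0\,x\cdot\nu\le|x|^2 .
\]
Since $\gamma_0-\sigma-h\ge h$, we get $|x|=O(\sqrt\delta)$. The output is thus within Hausdorff distance $1/20+O(\sqrt\delta)<1/10$ of $M$, and Lemma \ref{nswlem} applies.

\medskip\noindent{\bf Part 3.} We may assume $s\ge1$. Put $t=(\sqrt2-s)/4$, $R=s+3t<\sqrt2$, $a=t/48$ and $\eta=at/9$. We first show that if $D\ge C_sd$, then for every $M\in\MM$ and every $p$ there is a unit vector $e$ with
\begin{equation}\label{flat}
|e\cdot(y-p)|\le2\eta\quad\text{for all }y\in M\cap B_R(p).
\end{equation}
Fix $b\in(\sqrt2R,2)$. Any $N$ points of $B_R(p)$ satisfy Blichfeldt's inequality $\sum_{i<j}|y_i-y_j|^2\le N^2R^2$. So a $b$-separated subset has at most $b^2/(b^2-2R^2)$ points. By (R2), this many geodesic balls of radius $\pi$ cover $M\cap B_R(p)$. The Gauss equation bounds the sectional curvature of $M$ below by $-2$. By the Bishop--Gromov inequality, $M\cap B_R(p)$ therefore contains an $\eta$-net of size at most $e^{C'_sd}$. For a uniformly random unit vector $e$ and each net point $y$, we have $\mathbb P(|e\cdot(y-p)|>\eta)\le2e^{-D\eta^2/4}$. A union bound proves \eqref{flat}.

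Fix $x\in M$, and let $p$ maximize $\Phi(p)=\dd_M(p)^2-(1-a)|p-x|^2$ over $B_{s+2t}(x)$. Put $l=|p-x|$. If $l\le s+t$, then $p+te$ also lies in this ball, and its nearest points in $M$ lie in $B_R(p)$. Applying \eqref{flat} to such a point and to $x$ gives
\[
\Phi(p+te)-\Phi(p)\ge at^2-8t\eta>0,
\]
which is impossible. So $l>s+t$. Also $\Phi(p)\ge\Phi(x)=0$, which gives $l^2-\dd_M(p)^2\le2a$ and $\dd_M(p)\ge(1-a)l>s$.

If $M'\in\MM$ has the same $s$-tube as $M$, Lemma \ref{visible} yields $\dd_{M'}(x)^2\le2sa/t\le1/16$. By symmetry $\Haus(M,M')\le1/4$. By Lemma \ref{close}, there is no $s$-ambiguous pair. \qed

\subsection{Additional technical lemmas}\label{app:extra}
\subsubsection{A retraction with bounded second derivative}
The reach does not control the second derivative of the nearest point map, so we use a substitute.

\begin{lemma}\label{retract}
There are $r_1,C>0$, depending only on $D$, such that every $M\in\MM$ admits a smooth map $q:\{\dd_M<r_1\}\to M$ with $q|_M=\mathrm{id}$ and $\|\nabla q\|,\|\nabla^2q\|\le C$.
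\end{lemma}
\begin{proof}
Fix a small constant $b\le b_0$ and a maximal $b$-separated set $\{x_i\}\subset M$. Take a smooth $\psi\ge0$ that equals $1$ on $B_2(0)$ and vanishes outside $B_3(0)$. For $\dd_M(y)<b$, average the matrices $\Pi_{x_i}$ with weights proportional to $\psi((y-x_i)/b)$. Boundedly many weights are nonzero, so the average has bounded first and second derivatives. By (R2), it is within $Cb$ of $\Pi_x$ for every $x\in M\cap B_b(y)$. For small $b$, the spectral projection $P(y)$ for its $d$ largest eigenvalues is smooth and has the same two properties.

Let $x\in M$ and $|y-x|<r_1=b/10$, and let $g$ be the chart (R3) at $x$. Since $\Pi_x$ is injective on the range of $P(y)$, the equation $P(y)(g(\xi)-y)=0$ is equivalent to
\[
G(y,\xi):=\Pi_xP(y)(g(\xi)-y)=0 .
\]
For small $b$, we have $\|\partial_\xi G-I\|\le1/2$ on $|\xi|\le b$, and $|G(y,0)|\le|y-x|$. By the contraction principle there is a unique solution $\xi(y)$ in this ball, and $|\xi(y)|\le2|y-x|$. Implicit differentiation bounds the first two derivatives of $q(y)=g(\xi(y))$. The point $q(y)$ is the only point of $M\cap B_{b/2}(y)$ in $y+\ker P(y)$. So it does not depend on $x$, and it equals $y$ when $y\in M$.
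\end{proof}

\subsubsection{The contact lemma}
Let $M$ be a $C^{1,1}$ submanifold without boundary, closed in $\R^D$, with positive codimension and reach at least $1$. Put $\Sigma=\{\dd_M\ge1\}$. For $0<\dd_M(y)<1$ and $\dd_M(z)=1$, define
\[
z(y)=\pi(y)+\frac{y-\pi(y)}{\dd_M(y)},\qquad K_z=\{u:|u|=1,\ z+u\in M\}.
\]
By (R1), $\dd_M(z(y))=1$. Each $u\in K_z$ is normal to $M$ at $z+u$.

\begin{lemma}\label{contact}
(a) The point $z(y)$ is the unique nearest point of $\Sigma$ to $y$.

(b) If $\dd_M(z)=1$, then $\Dis(\Sigma,z)=\{tu:0\le t\le1,\ u\in K_z\}$. In particular, this set is convex.

(c) If $K_z=\{u\}$, then $\dd_M(z-tu)>1$ for small $t>0$, and $z+u$ is a limit of exposed points.
\end{lemma}
\begin{proof}
(a) For $z\in\Sigma$ we have $1\le|z-\pi(y)|\le|z-y|+\dd_M(y)$. Equality holds throughout exactly when $z=z(y)$.

(b) For $u\in K_z$, the open unit ball about $z+u$ misses $\Sigma$, which gives one inclusion. Conversely, let $0\ne v\in\Dis(\Sigma,z)$ and $y=z+v$, so that $\dd_M(y)<1$. If $y\in M$, then $|v|=\dd_\Sigma(y)=1$ and $v\in K_z$. Otherwise $z=z(y)$ by (a), and $v=(1-\dd_M(y))(\pi(y)-z)$.

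(c) Let $x_t\in M$ be nearest to $z-tu$. Then $x_t\to z+u$ as $t\downarrow0$, so for small $t$,
\[
|z-tu-x_t|^2=|z-x_t|^2+2t\,u\cdot(x_t-z)+t^2>1 .\qedhere
\]
\end{proof}

\subsubsection{The reflection lemma}
For a submanifold $L$, let $N^1L=\{(x,\nu):x\in L,\ \nu\perp T_xL,\ |\nu|=1\}$ be its unit normal bundle.

\begin{lemma}\label{reflect}
Let $L_0,L_1\subset\R^D$ be $C^{1,1}$ submanifolds, each of codimension at least two, and let $r>0$. Then
\[
\mathcal B=\{(x,\nu)\in N^1L_0:\ (x+r\nu,\nu)\in N^1L_1\}
\]
has $\vol_{D-1}$ measure zero.
\end{lemma}
\begin{proof}
For a $C^{1,1}$ submanifold $L$ of codimension $k\ge2$ and $a\in\R$, put $\Lambda(L,a)=\{(y-a\nu,\nu):(y,\nu)\in N^1L\}$. Choose a chart $g$ of $L$ and a Lipschitz orthonormal normal frame $e(\xi):\R^k\to\R^D$. The map
\[
(\xi,\omega)\mapsto\bigl(g(\xi)-a\,e(\xi)\omega,\ e(\xi)\omega\bigr),\qquad\omega\in S^{k-1},
\]
is locally bi-Lipschitz. It makes $\Lambda(L,a)$ a Lipschitz manifold of dimension $D-1$. For almost every $\xi$ the frame is differentiable, and then a tangent space exists at $(\xi,\omega)$ for every $\omega$. At such a point call $t\in\R$ \emph{focal} if $(\dot x,\dot\nu)\mapsto\dot x+t\dot\nu$ is not injective on the tangent space.

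Let $\Psi(\xi,w)=g(\xi)+e(\xi)w$ and $J_\xi(w)=\det\nabla\Psi(\xi,w)$. This is a polynomial in $w\in\R^k$ with $J_\xi(0)\ne0$. In our coordinates $x+t\nu=\Psi(\xi,(t-a)\omega)$. The value $t=a$ is focal, because this expression is then independent of $\omega$ and $k\ge2$. The derivatives of the expression in $\xi$ and $\omega$ are orthogonal to $\nu$, while the derivative of $\Psi$ in the radial direction $\omega$ is $\nu$. Hence for $t\ne a$,
\[
t\text{ is focal at }(\xi,\omega)\iff J_\xi((t-a)\omega)=0 .
\]
In particular, each point has only finitely many focal values.

Fix $t\ne a$. The function $\omega\mapsto J_\xi((t-a)\omega)$ is real analytic on the connected sphere $S^{k-1}$. Either its zero set is null, or it vanishes identically. In the second case it vanishes at $-\omega$, which says that $2a-t$ is focal at $(\xi,\omega)$. By Fubini's theorem, $2a-t$ is focal at almost every point where $t$ is focal.

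Now $\mathcal B=\Lambda(L_0,0)\cap\Lambda(L_1,r)$. Two Lipschitz submanifolds of the same dimension have the same tangent space at almost every point of their intersection, so the two notions of focal value agree there. Discard a null set for each $t\in r\mathbb Z$. At every remaining point of $\mathcal B$, the set of focal values in $r\mathbb Z$ contains $0$ and is invariant under both $t\mapsto-t$ and $t\mapsto2r-t$. It therefore contains $2r\mathbb Z$. Since it is finite, no point remains.
\end{proof}

\end{document}
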